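\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Group-strategyproof cost sharing without overcharging\\ under dynamic speed-scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The users of a speed-scalable machine want their jobs finished early, and they must share the energy bill. For the sum of weighted completion time and energy, with power $s^\alpha$ at speed $s$, D\"urr, Je\.z and V\'asquez gave a truthful mechanism that charges up to $\alpha+1$ times the energy and has no constant guarantee against the optimal schedule. In the same model, we give a deterministic mechanism that is \emph{group-strategyproof}, has non-negative shares summing \emph{exactly} to the energy, and has social cost at most \emph{twice} the optimum on every instance. It works for every differentiable, strictly convex, superlinear power function that vanishes at zero. For $s^\alpha$ with $2\le\alpha\le3$ the factor is below $1.85$. No truthful mechanism with non-negative shares and no overcharging improves on the factor $2$ for the power function $\exp(s)-1$, or uniformly in $\alpha$. If the operator may hold back finished jobs, then for $s^\alpha$ with $\alpha\ge2$ we obtain the same properties, with factor $2$, on any number of identical machines, even when users can inflate their workloads.
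\end{abstract}

\paragraph{Keywords:}
scheduling, speed-scaling, cost sharing, group-strategyproofness, budget balance.

\section{Introduction}

Energy is a large part of the cost of a computing system, and it grows quickly with the processor speed. On a shared system, running one job faster helps every job waiting behind it. The operator must therefore find out how urgent the jobs are, choose an order and speeds, and divide the bill.

The theory of speed-scaling starts with Yao, Demers and Shenker~\cite{YDS}, and general power functions were studied in~\cite{BCP}. When the urgencies are known, the sum of weighted completion time and energy admits a PTAS on one machine with power $s^\alpha$~\cite{MV}. When they are private, one line of work lets users announce deadlines and studies the Nash equilibria of the resulting game~\cite{DJV2,AC,ACO}. There, Antoniadis and Cristi~\cite{AC} obtain a constant price of anarchy, for general waiting costs.

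The work closest to ours is that of D\"urr, Je\.z and V\'asquez~\cite{DJV}, who ask for dominant strategies. Their mechanism is truthful, and it collects between $1$ and $\alpha+1$ times the energy cost. It chooses the job order before seeing the announcements, so its social cost is not within a constant factor of the optimum. They leave two questions open: how to let the users compete for positions in the order, and how to return the overcharge.

In this paper we answer both questions with one mechanism, which also has a stronger incentive property. It resists coalitions (Theorem~\ref{thm:gsp}), whereas two users can already manipulate the mechanism of~\cite{DJV}. It collects exactly the energy cost, pays money to nobody, and is within a factor $2$ of the optimum over all orders (Theorem~\ref{thm:eff}). This holds for any number of jobs, any workloads, and any power function that is \emph{regular} in the sense of Section~\ref{sec:model}. Over this class of power functions the factor $2$ is optimal among truthful mechanisms with non-negative shares and no overcharging, even randomized ones (Corollary~\ref{cor:tight}). Finally, for $s^\alpha$ with $\alpha\ge2$ and an operator who may hold back finished jobs, we extend the result to parallel machines and inflated workloads (Theorem~\ref{thm:par}).

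Several of our ideas have a history. Jobs are ordered by Smith's rule~\cite{Smith}. Making a user's outcome independent of the size of all higher demands is the principle of serial cost sharing, due to Moulin and Shenker~\cite{MS}. It also underlies deferred-acceptance auctions~\cite{MiSe}, which were applied to weighted completion time at fixed speed in~\cite{GMR}. Coalitions in fixed-speed queues were studied by Mitra and Mutuswami~\cite{MM}. We spend the surplus on additional speed, which is related to money burning~\cite{HR}. Our estimate of the optimum is a nonlinear version of the bound of Eastman, Even and Isaacs~\cite{EEI}, and our lower bound uses Myerson's payment identity~\cite{Myerson}.

\section{The Model}\label{sec:model}

There are $n$ players. Player $i$ owns a job, available at time $0$, with a public workload $w_i>0$ and a private delay penalty $p_i>0$. The \emph{density} of the job is $\rho_i=p_i/w_i$. Each player announces a penalty $\hat p_i>0$. The operator then chooses an order and execution lengths $\ell_i>0$. The jobs run on one machine, each at constant speed, without preemption or idle time. This determines the completion times $C_i$. The operator also charges shares $b_i$, and the \emph{cost} of player $i$ is $p_iC_i+b_i$.

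At speed $s$ the machine draws power $g(s)$. We assume throughout that $g:[0,\infty)\to[0,\infty)$ is \emph{regular}: it is differentiable and strictly convex, $g(0)=0$, and $g(s)/s\to\infty$ as $s\to\infty$. The model of~\cite{DJV} is the case $g(s)=s^\alpha$ with $2\le\alpha\le3$. Executing one unit of work in time $t$ takes energy $e(t)=t\,g(1/t)$. The \emph{social cost} is $E+F$, where
\[
E=\sum_i w_i\,e(\ell_i/w_i),\qquad F=\sum_i p_iC_i .
\]
Its minimum over all orders and lengths is denoted by $\OPT$.

We also consider an \emph{extended model}, which differs in three ways. There are $m\ge1$ identical machines, and each job runs on one of them. The operator may hold back a finished job, and $C_i$ is then the time at which it is delivered. A player may add dummy instructions to the job, and so submit any workload $\hat w_i\ge w_i$. We call the first model the \emph{basic model}; in it, $m=1$.

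\subsection{Desirable properties}

We look for a mechanism with the following properties.
\begin{itemize}
\item It is \emph{group-strategyproof}: whatever the true values are, no set of players can deviate from the truth so that none of its members has a higher cost and at least one has a lower cost. This is the strong form of the notion. For sets of size one it says that the mechanism is \emph{truthful}.
\item It is \emph{exactly budget-balanced}, meaning $\sum_i b_i=E$, and has \emph{non-negative shares}, meaning $b_i\ge0$ for all $i$.
\item It is \emph{$r$-efficient} for a small $r$: under truthful announcements, $E+F\le r\cdot\OPT$ on every instance.
\end{itemize}

\section{Estimating social cost}\label{sec:opt}

With $s=1/t$ we have $-e'(t)=sg'(s)-g(s)$. By regularity, this expression increases continuously and strictly from $0$ to $\infty$ with $s$. So $e$ is decreasing and strictly convex, and $e(t)\to\infty$ as $t\to0$. For $q>0$ the minimum
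\begin{equation}\label{eq:f}
f(q):=\min_{t>0}\ \bigl(qt+e(t)\bigr)
\end{equation}
is attained at a unique point $\tau(q)$, which is continuous and strictly decreasing in $q$. Thus $f'=\tau$, and $f$ is positive, increasing and strictly concave. We extend $f$ continuously to $0$. Since $f(0)\ge0$, the ratio $f(q)/q$ is non-increasing. For $g(s)=s^\alpha$, put $\beta=1-1/\alpha$. Then
\begin{equation}\label{eq:power}
f(q)=\alpha(\alpha-1)^{-\beta}q^\beta,\qquad q\tau(q)=\beta f(q),\qquad e(\tau(q))=(1-\beta)f(q).
\end{equation}

In a given schedule, let $S_j$ be the total penalty of job $j$ and the jobs after it on its machine. Then $F\ge\sum_jS_j\ell_j$, so
\begin{equation}\label{eq:reduction}
E+F\ \ge\ \sum_j w_jf(S_j),
\end{equation}
with equality when $\ell_j=w_j\tau(S_j)$ and no job is held back. For $s^\alpha$ this is the reduction of~\cite{DJV,MV}.

Our mechanism will leave player $j$ with a cost of at most $w_jf(q_j)$, where
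\begin{equation}\label{eq:q}
q_j:=p_j+\frac1m\sum_{k\ne j}\min(w_k\rho_j,\ p_k).
\end{equation}
In this section we compare these costs with the optimum.

Number the jobs so that $\rho_1\ge\dots\ge\rho_n$. Let $W_j=w_1+\dots+w_j$, with $W_0=0$ and $W=W_n$. Set $\rho(x)=\rho_j$ for $x\in(W_{j-1},W_j]$, and define
\[
P(x)=\frac1m\int_x^W\rho(y)\,dy,\qquad
L=\int_0^Wf(P(x))\,dx,\qquad
Q_j=\frac1m\sum_{k=1}^n\min(w_k\rho_j,\ p_k).
\]
Then $Q_1\ge\dots\ge Q_n$, and
\begin{equation}\label{eq:Q}
q_j=Q_j+\Bigl(1-\frac1m\Bigr)p_j,\qquad
Q_j=P(x)+\frac{x\rho_j}{m}\quad\text{for all }x\in[W_{j-1},W_j].
\end{equation}

\begin{lemma}\label{lem:upper}
We have $\sum_jw_jf(Q_j)\le2L$. For $g(s)=s^\alpha$, the factor $2$ can be replaced by $(1+1/\beta)^\beta$.
\end{lemma}

\begin{proof}
Let $D(x)=x\rho(x)/m$. By~\eqref{eq:Q}, the sum equals $\int_0^Wf(P+D)\,dx$. The derivative of $f(P(x))$ is $-\rho(x)\tau(P(x))/m$, so integration by parts gives
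\[
\int_0^WD\,\tau(P)\,dx=L-Wf(0)\le L .
\]
The first claim now follows from $f(P+D)\le f(P)+D\tau(P)$.

For $s^\alpha$ we have $f(P+D)=f(P)(1+D/P)^\beta$. By the last display and~\eqref{eq:power}, the mean of $D/P$ under the probability measure $f(P)\,dx/L$ is $1/\beta$. Jensen's inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:lower}
On $m$ machines,
\[
\OPT\ \ge\ L+\frac12\sum_jw_j\bigl(f(Q_j+p_j)-f(Q_j)\bigr).
\]
\end{lemma}

\begin{proof}
Define $\psi:[0,\infty)\to[0,\infty)$ by
\[
\psi(P(x))=\frac1m\int_0^x\tau(P(y))\,dy\quad(0\le x\le W),\qquad \psi(u)=0\quad(u\ge P(0)).
\]
In the interior of the interval $I_k=[P(W_k),P(W_{k-1})]$ we have $\psi'(u)=-\tau(u)/\rho_k$. Since $\tau=f'$, the function $\psi$ is finite and continuous.

The function $f+\rho_j\psi$ has derivative $\tau(u)(1-\rho_j/\rho_k)$ inside $I_k$, and derivative $\tau(u)$ beyond $P(0)$. So it is non-increasing to the left of $I_j$, constant on $I_j$, and non-decreasing to the right. Let $a_j$ be its value on $I_j$. Then
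\begin{equation}\label{eq:dual}
\rho_j\psi(u)\ \ge\ \max\bigl(0,\ a_j-f(u)\bigr)\qquad\text{for all }u\ge0,
\end{equation}
and
\begin{equation}\label{eq:dualvalue}
\sum_jw_ja_j=\int_0^W\bigl(f(P(x))+\rho(x)\psi(P(x))\bigr)\,dx=L+m\int_0^\infty\psi(u)\,du .
\end{equation}
For $x\in(W_{j-1},W_j)$ and $y\le x$ we have $P(y)\ge P(x)+\rho_j(x-y)/m$. Hence
\[
a_j\le f(P(x))+\frac{\rho_j}m\int_0^x\tau\Bigl(P(x)+\frac{\rho_j(x-y)}m\Bigr)dy=f(Q_j).
\]
Also $a_j\ge f(0)$, so $a_j=f(c_j)$ for some $c_j\in[0,Q_j]$. By concavity,
\begin{equation}\label{eq:sigma}
\sigma_j:=\frac{f(c_j+p_j)-f(c_j)}{p_j}\ \ge\ \frac{f(Q_j+p_j)-f(Q_j)}{p_j}.
\end{equation}

Fix any schedule. We claim that
\begin{equation}\label{eq:point}
f(S_j)+\rho_j\psi(u)\ \ge\ a_j+\sigma_j(S_j-u)\qquad\text{for all }u\in[S_j-p_j,S_j].
\end{equation}
The slope of $f$ on $[0,c_j]$ is at least $\sigma_j$, and there are three cases.
\begin{itemize}
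\item If $S_j\le c_j$, then by~\eqref{eq:dual} the left side is at least $a_j+f(S_j)-f(u)\ge a_j+\sigma_j(S_j-u)$.
\item If $c_j<S_j<c_j+p_j$, then $f(S_j)\ge a_j+\sigma_j(S_j-c_j)$ by concavity, and $\rho_j\psi(u)\ge\sigma_j(c_j-u)$ by~\eqref{eq:dual}. We add these two inequalities.
\item If $S_j\ge c_j+p_j$, then already $f(S_j)\ge a_j+\sigma_jp_j$.
\end{itemize}
Integrating~\eqref{eq:point} over $u$ and dividing by $\rho_j$ gives
\[
w_jf(S_j)+\int_{S_j-p_j}^{S_j}\psi(u)\,du\ \ge\ w_ja_j+\tfrac12w_j\sigma_jp_j .
\]
The intervals $(S_j-p_j,S_j)$ of the jobs on one machine are disjoint, so the integrals sum to at most $m\int_0^\infty\psi$. Summing over $j$ and using \eqref{eq:reduction}, \eqref{eq:dualvalue} and~\eqref{eq:sigma} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:estimate}
For every regular $g$ and every $m$, we have $\sum_jw_jf(q_j)\le2\,\OPT$. For $m=1$ and $g(s)=s^\alpha$, the factor $2$ can be replaced by $(1+1/\beta)^\beta$.
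\end{theorem}

\begin{proof}
Since $q_j\le Q_j+p_j$, the two lemmas give
\[
\sum_jw_jf(q_j)\le2L+\sum_jw_j\bigl(f(Q_j+p_j)-f(Q_j)\bigr)\le2\,\OPT .
\]
For $m=1$ we have $q_j=Q_j$, and we combine Lemma~\ref{lem:upper} with $L\le\OPT$.
\end{proof}

\section{Mechanism design problem}\label{sec:mech}

The mechanism has two steps. The first computes completion times and shares that may leave a surplus. The second removes the surplus by changing the outcome of one player. Both steps use the announced values, and we omit the hats while describing them.

\paragraph{The serial rule.}
Rank the jobs by non-increasing density, breaking ties by a fixed order of the players, and number them by rank. Put
\[
X_j=\frac1m\sum_{k<j}w_k,\qquad Y_j=\frac1m\sum_{k>j}p_k,
\]
so that $q_j=p_j+\rho_jX_j+Y_j$. The \emph{serial rule} assigns
\begin{equation}\label{eq:serial}
C_j=(w_j+X_j)\,\tau(q_j),\qquad b_j=w_j\bigl(e(\tau(q_j))+Y_j\,\tau(q_j)\bigr).
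\end{equation}
These shares are non-negative, and
\begin{equation}\label{eq:cost}
p_jC_j+b_j=w_jf(q_j).
\end{equation}
Given the ranking, the outcome of a job does not depend on the penalties of the jobs before it.

\begin{lemma}\label{lem:feasible}
Let $m=1$. For any ranking by non-increasing density, the times~\eqref{eq:serial} are strictly increasing, and the schedule with these completion times has energy at most $\sum_jb_j$.
\end{lemma}

\begin{proof}
Here $C_j=W_j\tau(Q_j)$, and $\tau(Q_j)$ is non-decreasing in $j$. With $C_0=0$, job $j$ therefore has length $C_j-C_{j-1}\ge w_j\tau(q_j)>0$. Its energy is at most $w_je(\tau(q_j))\le b_j$.
\end{proof}

\paragraph{Returning the surplus.}
Let $m=1$. If $n=1$, the serial rule is exactly budget-balanced and optimal, and we use it unchanged. Let $n\ge2$. Jobs $2,\dots,n$ keep their outcomes~\eqref{eq:serial}. If job $1$ completes at time $t\in(0,C_2)$, the part of the energy cost that their shares leave uncovered is
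\[
R(t)=w_1e\Bigl(\frac t{w_1}\Bigr)+w_2e\Bigl(\frac{C_2-t}{w_2}\Bigr)+\sum_{j\ge3}w_je\Bigl(\frac{C_j-C_{j-1}}{w_j}\Bigr)-\sum_{j\ge2}b_j .
\]
This function is continuous and strictly convex, and it tends to infinity as $t\to0$.

Player $1$ will pay $R(C_1)$. A free choice of $C_1$ would make the first position too attractive, so we restrict it. Let $z=w_1\rho_2$ be the penalty at which job $1$ ties with job $2$. For $x\ge0$ put
\[
\Phi(x)=w_1f(x+Y_1),\qquad t_x=\Phi'(x)=w_1\tau(x+Y_1).
\]
Apply Lemma~\ref{lem:feasible} and~\eqref{eq:cost} with job $1$ ranked first and its penalty replaced by $x\ge z$. This gives
\begin{equation}\label{eq:slack}
t_x<C_2\quad\text{and}\quad xt_x+R(t_x)\le\Phi(x)\qquad\text{for all }x\ge z.
\end{equation}
So the equation $zt+R(t)=\Phi(z)$ has a smallest solution $t^*$, with $0<t^*\le t_z$. Moreover,
\begin{equation}\label{eq:cap}
zt+R(t)\ge\Phi(z)\qquad\text{for all }t\in(0,t^*].
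\end{equation}
The \emph{balanced serial mechanism} sets
\[
C_1=\operatorname*{arg\,min}_{0<t\le t^*}\bigl(p_1t+R(t)\bigr),\qquad b_1=R(C_1),
\]
and runs job $j$ from $C_{j-1}$ to $C_j$, with $C_0=0$. This is a schedule of the basic model. In effect, the first player receives the surplus in the form of speed, and may buy more speed at its true cost. Neither $R$ nor $t^*$ depends on $p_1$.

Computing the outcome takes one sort, $O(n)$ arithmetic operations and evaluations of $\tau$ and $e$, and two one-dimensional convex problems. As in~\cite{DJV}, lengths and shares are real numbers.

\subsection{Truthfulness for coalitions}

The mechanism of~\cite{DJV} is not group-strategyproof. With two players in the order $1,2$, their costs under it are
\[
(p_1-\hat p_1)C_1+w_1f(\hat p_1+\hat p_2)\quad\text{and}\quad
(p_2-\hat p_2)C_2+w_1f(\hat p_1+\hat p_2)-w_1f(\hat p_1)+w_2f(\hat p_2),
\]
where $C_1=w_1\tau(\hat p_1+\hat p_2)$ and $C_2=C_1+w_2\tau(\hat p_2)$. Announcing $(p_1+\delta,\,p_2-\delta)$ changes these costs by $-\delta w_1\tau(p_1+p_2)$ and by $-\delta w_1(\tau(p_1)-\tau(p_1+p_2))+O(\delta^2)$. Both changes are negative for small $\delta>0$.

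For our mechanism we need two lemmas. The first allows inflated workloads, for use in Section~\ref{sec:par}. A \emph{deviator} is a player whose announcement differs from the truth.

\begin{lemma}\label{lem:last}
Apply the serial rule, for any $m$, to announcements with $\hat w_k\ge w_k$ for all $k$ and with at least one deviator. Let $i$ be the deviator ranked last. Then the cost of $i$ is strictly larger than $w_if(q_i)$, where $q_i$ is computed from the true values.
\end{lemma}

\begin{proof}
Let $\hat X_i,\hat Y_i,\hat q_i$ be computed from the announcements. Put $\theta=w_i/\hat w_i\le1$ and $y=p_i+\theta\rho_i\hat X_i+\hat Y_i$. By \eqref{eq:serial} and~\eqref{eq:f}, the cost of $i$ is
\[
\hat w_i\bigl(y\,\tau(\hat q_i)+e(\tau(\hat q_i))\bigr)\ \ge\ \hat w_if(y).
\]
Since $\hat q_i-y=(\hat p_i-p_i)(1+\hat X_i/\hat w_i)$, the inequality is strict if $\hat p_i\ne p_i$.

A job $k$ ranked before $i$ contributes $\theta\rho_i\hat w_k/m\ge\theta\rho_iw_k/m$ to $y$. A job $k$ ranked after $i$ is announced truthfully and contributes $p_k/m$. Hence
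\[
y\ \ge\ p_i+\frac\theta m\sum_{k\ne i}\min(w_k\rho_i,\ p_k)\ \ge\ \theta q_i,
\]
and the last inequality is strict if $\theta<1$. Finally, $\hat w_if(\theta q_i)\ge\hat w_i\theta f(q_i)=w_if(q_i)$. As $i$ is a deviator, at least one of the two strict cases occurs.
\end{proof}

\begin{lemma}\label{lem:menu}
In the second step of the mechanism, let $V(x)=\min_{0<t\le t^*}(xt+R(t))$. Then
\[
V(x)>\Phi(x)\ \text{ for }0\le x<z,\qquad V(z)=\Phi(z),\qquad V(x)\le\Phi(x)\ \text{ for }x>z .
\]
\end{lemma}

\begin{proof}
The equality follows from~\eqref{eq:cap}, which is tight at $t^*$.

Let $x<z$ and $t\le t^*$. Since $t\le t_z=\Phi'(z)$, inequality~\eqref{eq:cap} and the strict concavity of $\Phi$ give
\[
xt+R(t)\ \ge\ \Phi(z)-(z-x)t\ \ge\ \Phi(z)-(z-x)\Phi'(z)\ >\ \Phi(x).
\]

Let $x>z$. If $t_x\le t^*$, then $V(x)\le\Phi(x)$ by~\eqref{eq:slack}. Otherwise $t^*<\Phi'(x)$, and choosing $t=t^*$ gives
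\[
V(x)\ \le\ \Phi(z)+(x-z)t^*\ \le\ \Phi(z)+(x-z)\Phi'(x)\ \le\ \Phi(x).\qedhere
\]
\end{proof}

For the first player, $p_1\ge z$ and $\Phi(p_1)=w_1f(q_1)$. So under truthful announcements the balanced serial mechanism satisfies
\begin{equation}\label{eq:truthcost}
p_jC_j+b_j\le w_jf(q_j)\qquad\text{for all }j.
\end{equation}
Equality holds for every player who is not ranked first. It also holds for the first player when the two highest densities are equal.

We can now prove our main incentive result.

\begin{theorem}\label{thm:gsp}
In the basic model, for every regular power function, the balanced serial mechanism is group-strategyproof.
\end{theorem}

\begin{proof}
For $n=1$ this follows from Lemma~\ref{lem:last}. Let $n\ge2$, consider a deviation by a coalition, and let $i$ be the deviator ranked last under the announcements. It suffices to show that either $i$ is worse off or nobody is better off.

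If $i$ is not ranked first, then $i$ receives the outcome of the serial rule. By Lemma~\ref{lem:last} and~\eqref{eq:truthcost}, $i$ is worse off.

Suppose that $i$ is ranked first. Then $i$ is the only deviator, so $z$, $\Phi$ and $V$ are determined by the workloads and the true penalties of the others. The cost of $i$ is at least $V(p_i)$.

If $i$ is also first under the truth, then the truthful cost of $i$ is $V(p_i)$, and the deviation changes no other player's outcome. So nobody is better off.

If $i$ is not first under the truth, then $p_i\le z$. The truthful cost of $i$ is $w_if(q_i)\le\Phi(p_i)$, because $q_i\le\sum_kp_k$. If $p_i<z$, then $i$ is worse off by Lemma~\ref{lem:menu}. If $p_i=z$, the same lemma shows that $i$ is not better off. In this last case the two highest true densities are equal, so every $j\ne i$ has truthful cost exactly $w_jf(q_j)$. After the deviation, $j$ is not first and has cost $w_jf(\hat q_j)$. Since $\hat p_i\ge p_i=z\ge w_i\rho_j$, formula~\eqref{eq:q} gives $\hat q_j=q_j$. Again nobody is better off.
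\end{proof}

\subsection{Efficiency and budget balance}

\begin{theorem}\label{thm:eff}
In the basic model, for every regular power function, the balanced serial mechanism is exactly budget-balanced, has non-negative shares, and is $2$-efficient. For $g(s)=s^\alpha$ with $\alpha>1$, its social cost is at most
\[
\Bigl(\frac{2\alpha-1}{\alpha-1}\Bigr)^{1-1/\alpha}\OPT .
\]
This factor increases with $\alpha$. It equals $\sqrt3$ at $\alpha=2$ and is below $1.85$ at $\alpha=3$.
\end{theorem}

\begin{proof}
The case $n=1$ is immediate. For $n\ge2$, budget balance holds by the definition of $R$. The shares $b_2,\dots,b_n$ are non-negative by~\eqref{eq:serial}, and Lemma~\ref{lem:menu} gives $b_1\ge V(0)>\Phi(0)>0$. By budget balance and~\eqref{eq:truthcost},
\[
E+F=\sum_j(p_jC_j+b_j)\le\sum_jw_jf(q_j).
\]
Theorem~\ref{thm:estimate} gives both bounds, since $1+1/\beta=(2\alpha-1)/(\alpha-1)$.
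\end{proof}

We next show that the factor $2$ cannot be lowered in general. The bound also covers randomized mechanisms, which we assume measurable and whose properties need only hold in expectation. It uses no coalitions and no false workloads.

\begin{theorem}\label{thm:lb}
For every $m\ge1$ and $\delta>0$ there are $n$ and $K>1$ with the following property. Let $g$ be regular, and consider a truthful, $r$-efficient mechanism for $n$ jobs of workload $1$, in the extended model or (if $m=1$) in the basic model. If its shares are non-negative and sum to at most $E$, then
\[
r\ \ge\ (2-\delta)\,\sup_{q>0}\frac{q\,\tau(Kq)}{f(q)} .
\]
\end{theorem}

\begin{proof}
Take a large $M$, an integer $n\ge4m\sqrt M+1$, and $K=nM^2$. Put $N=\binom n2/m$ and fix $q>0$. Let $p_i=qx_i$, where the $x_i\in[1,M]$ are independent and $\Pr[x_i>y]=y^{-1/2}$ for $1\le y<M$. Let $J=\{i:x_i<M\}$ and $F_J=\sum_{i\in J}p_iC_i$.

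We first bound the players' costs from below. Fix all values except $x_i$. Let $u(x)$ and $c(x)$ be the expected cost and completion time of a truthful player $i$ with $x_i=x$. By truthfulness, $u$ is a minimum of affine functions and has supergradient $qc(x)$ at $x$. Shares are non-negative, so $u(1)\ge0$, and therefore $u(x)\ge q\int_1^xc(y)\,dy$. The probability density of $x_i$ on $(1,M)$ is $\frac12y^{-3/2}$, so
\[
\Ex\,u(x_i)\ \ge\ q\int_1^Mc(y)\,y^{-1/2}\,dy\ =\ 2\,\Ex\bigl[p_i\,c(x_i)\,\mathbf 1_{i\in J}\bigr].
\]
Summing over the players and using $\sum_ib_i\le E$, we obtain
\begin{equation}\label{eq:rent}
\Ex[E+F]\ \ge\ 2\,\Ex F_J .
\end{equation}

Next we estimate the schedules. For any set of jobs, $\sum_jS_j$ is the sum of the penalties, each multiplied by the position of its job on its machine. With the penalties sorted as $p_{(1)}\ge p_{(2)}\ge\cdots$, the minimum of this sum over all schedules is $\sum_j\lceil j/m\rceil p_{(j)}$, and
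\begin{equation}\label{eq:pairs}
\frac1m\sum_{i<j}\min(p_i,p_j)\ \le\ \sum_j\Bigl\lceil\frac jm\Bigr\rceil p_{(j)}\ \le\ \sum_ip_i+\frac1m\sum_{i<j}\min(p_i,p_j).
\end{equation}
For $i\ne j$ we have $\Ex x_i\le2\sqrt M$, $\Ex\min(x_i,x_j)=1+\ln M$, and
\[
\Ex\bigl[\min(x_i,x_j)\mathbf 1_{i,j\in J}\bigr]\ \ge\ \int_1^M\bigl(y^{-1/2}-M^{-1/2}\bigr)^2dy\ \ge\ \ln M-4 .
\]
Since $S_j\ge q$, we have $f(S_j)\le S_jf(q)/q$. The equality case of~\eqref{eq:reduction}, together with~\eqref{eq:pairs} and $2n\sqrt M\le N$, gives
\begin{equation}\label{eq:eopt}
\Ex\,\OPT\ \le\ f(q)\,N\,(\ln M+2).
\end{equation}

Now take the schedule of the mechanism, delete the jobs outside $J$, and let $S_j$ refer to what remains. Apply~\eqref{eq:reduction} with all penalties multiplied by $M$. Since $f(y)\ge y\tau(y)$ and $MS_j\le Kq$,
\[
MF_J+E\ \ge\ \sum_{j\in J}f(MS_j)\ \ge\ M\tau(Kq)\sum_{j\in J}S_j .
\]
Divide by $M$, take expectations, and use \eqref{eq:rent} and~\eqref{eq:pairs}:
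\[
\Bigl(\frac12+\frac1M\Bigr)\Ex[E+F]\ \ge\ q\,\tau(Kq)\,N\,(\ln M-4).
\]
Comparing with~\eqref{eq:eopt}, we find
\[
r\ \ge\ \frac{2M}{M+2}\cdot\frac{\ln M-4}{\ln M+2}\cdot\frac{q\,\tau(Kq)}{f(q)} .
\]
The product of the first two factors exceeds $2-\delta$ when $M$ is large, independently of $g$ and $q$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $m$ and $r<2$. For $g(s)=\exp(s)-1$, no truthful mechanism with non-negative shares summing to at most $E$ is $r$-efficient for all numbers of players. The same holds for $g(s)=s^\alpha$ when $\alpha$ is sufficiently large.
\end{corollary}

\begin{proof}
Choose $\delta>0$ with $2-\delta>r$, and take $K$ from Theorem~\ref{thm:lb}. For $s^\alpha$ we have $q\tau(Kq)/f(q)=\beta K^{-1/\alpha}$, which tends to $1$ as $\alpha\to\infty$.

For $\exp(s)-1$, put $h(s)=(s-1)\exp(s)+1$. At $q=h(s)$ we have $\tau(q)=1/s$ and $f(q)=\exp(s)$. Since $K\ln K\ge K-1$, we have $h(s+\ln K)\ge Kh(s)$, and so $\tau(Kq)\ge1/(s+\ln K)$. Thus $q\tau(Kq)/f(q)\ge(s-1)/(s+\ln K)$, which tends to $1$ as $s\to\infty$.
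\end{proof}

\subsection{Parallel machines and inflated workloads}\label{sec:par}

In the extended model we use the serial rule for all players. The difficulty is to meet the promised times. For $m>1$ the values $q_j$ need not be monotone, so a large job may be promised a time that is attainable only if some earlier jobs run faster. We show that the terms $w_jY_j\tau(q_j)$ in the shares pay for this.

\begin{theorem}\label{thm:par}
Consider the extended model, either with any $m$ and $g(s)=s^\alpha$ for some $\alpha\ge2$, or with $m=1$ and any regular $g$. The delivery times and shares~\eqref{eq:serial} can be realized by a schedule with $E=\sum_jb_j$. The resulting mechanism has non-negative shares and is $2$-efficient. It is group-strategyproof, even when players can both misreport penalties and inflate workloads.
\end{theorem}

\begin{proof}
Group-strategyproofness follows from Lemma~\ref{lem:last} and~\eqref{eq:cost}. Given budget balance, efficiency follows from~\eqref{eq:cost} and Theorem~\ref{thm:estimate}. It remains to construct the schedule for the announced values.

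It is enough to finish each job $j$ by time $C_j$ with total energy at most $\sum_jb_j$. We can then speed up job $1$ until the energy equals $\sum_jb_j$, and hold back each job until its delivery time. For $m=1$, Lemma~\ref{lem:feasible} provides such a schedule.

Let $g(s)=s^\alpha$ with $\alpha\ge2$, so that $\beta\ge1/2$. We insert the jobs in order of rank. Every inserted job $k$ has a \emph{level} $Z_k\ge q_k$ and length $w_k\tau(Z_k)$. Job $j$ receives level $q_j$ and is inserted as follows.
\begin{itemize}
\item[(a)] If the jobs on some machine have total length at most $X_j\tau(q_j)$, append $j$ to that machine.
\item[(b)] Otherwise, choose a machine of least total workload, which is at most $X_j$. Replace the level $Z_k$ of each job on it by $\max(Z_k,q_j)$, and append $j$.
\end{itemize}
In both cases $j$ starts by time $X_j\tau(q_j)$, so it finishes by $C_j$. Later increases of levels cannot delay it.

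We bound the energy added by raising levels in case~(b). Every $k<j$ satisfies $Z_k\ge Q_k\ge Q_j\ge q_j-p_j\ge0$. By~\eqref{eq:power}, and because $f(q)/q$ is non-increasing, the added energy is at most
\[
X_j(1-\beta)\bigl(f(q_j)-f(q_j-p_j)\bigr)\ \le\ X_j(1-\beta)\,p_j\frac{f(q_j)}{q_j}\ =\ \frac{1-\beta}\beta\,p_jX_j\tau(q_j)\ \le\ p_jX_j\tau(q_j).
\]
Before this step every machine had total length greater than $X_j\tau(q_j)$, since case~(a) did not apply. Averaging over the machines gives
\[
X_j\tau(q_j)\ \le\ \frac1m\sum_{k<j}w_k\tau(q_k).
\]
Hence the total energy is at most
\[
\sum_kw_ke(\tau(q_k))+\sum_j\frac{p_j}m\sum_{k<j}w_k\tau(q_k)
=\sum_kw_k\bigl(e(\tau(q_k))+Y_k\tau(q_k)\bigr)=\sum_kb_k .\qedhere
\]
\end{proof}

\section{Final remark}

The factor $2$ is optimal over all regular power functions, and as a bound independent of $\alpha$. We have not determined the best factor for group-strategyproof, exactly budget-balanced mechanisms with non-negative shares at a fixed $\alpha$. The serial rule uses only the total workload ahead of a job, and a rule that also uses the individual workloads might do better.

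Theorem~\ref{thm:par} relies on holding back finished jobs. We leave open whether its guarantees can be obtained without this, and whether they hold on parallel machines for every regular power function.

\end{document}
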